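\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\oo}{\mathbf o}
\newcommand{\uu}{\mathbf u}
\newcommand{\rr}{\mathbf r}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks[1]
\title{\textbf{Label Symmetry Raises the Oracle Threshold\\ for \(k\)-Submodular Maximization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen recently showed that \(\frac{k}{2k-1}\) is the value-oracle threshold
for monotone \(k\)-submodular maximization. We ask whether this barrier
survives when the labels are interchangeable. It does for \(k=2\), and for
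no larger \(k\). For \(k\ge3\) and every group of label symmetries
containing the cyclic shift, the threshold is \(\frac{k}{2k-1}+\Theta(1/k)\),
and an algorithm that makes no queries attains it. Under the shift alone,
a uniformly random assignment is optimal. We bound its ratio explicitly from
both sides, improving both the guarantee and the hardness bound of Iwata,
Tanigawa, and Yoshida on this class.
\end{abstract}

\section{Introduction}
Fix \(k\ge2\) and a ground set \(V\) of size \(n\). An \emph{assignment} is a
vector \(\x\in\{0,1,\ldots,k\}^V\), where \(\x_e=0\) means that \(e\) has no
label. It is \emph{complete} if no entry is \(0\). We write \(\x\preceq\y\)
if \(\y\) agrees with every nonzero entry of \(\x\). When \(\x_e=0\), let
\(\Delta_{e,i}f(\x)\) be the change in \(f\) caused by giving \(e\) the
label \(i\in[k]\). By the characterization of Ward and
\v Zivn\'y~\cite[Theorem~7]{wz}, \(f\) is \emph{monotone \(k\)-submodular}
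exactly when
\begin{equation}\label{eq:dr}
 \Delta_{e,i}f(\x)\ge\Delta_{e,i}f(\y)\ge0
 \qquad(\x\preceq\y,\ \y_e=0,\ i\in[k]).
\end{equation}
An \emph{instance} is a nonnegative function satisfying~\eqref{eq:dr} whose
maximum \(\OPT(f)\) is positive. Algorithms see \(f\) through value queries,
and approximation ratios refer to the expected value of the output.

Let \(\Gamma\) be a group of permutations of \([k]\). An instance is
\emph{\(\Gamma\)-invariant} if its value is unchanged when one permutation in
\(\Gamma\) is applied to all labels of an assignment. The full group
\(S_k\) describes objectives that depend on the parts of a partition and not
on their names. The group \(C_k\), generated by the shift \(i\mapsto i+1\),
imposes a much weaker condition. Labels are always added modulo \(k\).

Iwata, Tanigawa, and Yoshida~\cite{ity} achieved the ratio \(k/(2k-1)\) on
all instances. Their oracle bound of \((k+1)/(2k)\) uses \(C_k\)-invariant
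functions. Chen~\cite{chen} lowered the bound to \(k/(2k-1)\) with a function
that rewards one hidden labeling and none of its shifts. Was it necessary to
give up the symmetry? We show that it was, for every \(k\ge3\).

For a probability vector \(p\) on \([k]\), let \(\bar f(p)\) be the expected
value of \(f\) when each element draws its label independently from \(p\).
Put
\[
 \alpha(\Gamma)=\inf_f\ \max_p\ \frac{\bar f(p)}{\OPT(f)},
\]
where \(f\) ranges over the \(\Gamma\)-invariant instances on all finite
ground sets.

\begin{theorem}\label{thm:threshold}
Fix \(k\ge2\) and \(C_k\subseteq\Gamma\subseteq S_k\). On
\(\Gamma\)-invariant instances, the ratio \(\alpha(\Gamma)\) is attained by a
randomized algorithm that makes no queries. For each fixed \(\varepsilon>0\),
the ratio \(\alpha(\Gamma)+\varepsilon\) takes \(e^{\Omega(n)}\) queries.
When \(\Gamma=C_k\), a uniformly random complete assignment attains
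\(\alpha(\Gamma)\).
\end{theorem}

\begin{theorem}\label{thm:value}
For every \(k\ge2\) and \(C_k\subseteq\Gamma\subseteq S_k\),
\begin{equation}\label{eq:main}
 \frac{k}{2k-1}\left(1+\frac{(k-1)(k-2)}{48k^3}\right)
 \le\alpha(\Gamma)\le\frac12+\frac1k.
\end{equation}
For the cyclic group,
\begin{equation}\label{eq:cyclic}
 v_k\le\alpha(C_k)\le
 2-k+\frac{k(k-1)}3\left(1-\Bigl(1-\frac2k\Bigr)^{3/2}\right),
\end{equation}
where the numbers \(v_k\), defined in~\eqref{eq:vk}, satisfy \(v_2=2/3\),
\(v_3=(9-\sqrt3)/12\), and
\[
 \liminf_{k\to\infty}k\Bigl(v_k-\frac12\Bigr)
 \ge\prod_{m\ge1}\Bigl(1-\frac1{m(m+1)}\Bigr)=0.2966\ldots.
\]
\end{theorem}

Since \(C_2=S_2\), symmetry leaves the threshold at \(2/3\) for two labels.
For \(k\ge3\) it raises the threshold by \(\Theta(1/k)\). This is the order
of the whole gap between the bounds of~\cite{ity} and~\cite{chen}, and
\(\alpha(C_k)\) lies strictly inside that gap in both of the last two rows
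below. Decimals in the two middle columns are rounded outward.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lcccc@{}}
\toprule
 & \(k/(2k-1)\) & \(\alpha(C_k)\ge\) & \(\alpha(C_k)\le\) & \((k+1)/(2k)\)\\
\midrule
\(k=2\) & \(2/3\) & \(2/3\) & \(2/3\) & \(3/4\)\\
\(k=3\) & \(3/5\) & \(0.6056\) & \(0.6151\) & \(2/3\)\\
\(k\,(\text{ratio}-\frac12)\) as \(k\to\infty\) & \(1/4\) & \(0.2966\) & \(1/3\) & \(1/2\)\\
\bottomrule
\end{tabular}
\end{center}
We do not determine the exact numerical value of \(\alpha(\Gamma)\) for
\(k\ge3\).

The hardness in Theorem~\ref{thm:threshold} adapts Vondr\'ak's symmetry-gap
smoothing~\cite{vondrak} and the hidden-partition argument
of~\cite{fmv,ity,chen}. The new ingredients are two explicit functions of
\(k\) variables. One lies below every symmetric kernel, by a minimum
principle, and gives the improved guarantee. The other superposes a
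two-sided version of Chen's two-label kernel over all pairs of coordinates,
and gives the upper bound in~\eqref{eq:cyclic}.

\paragraph{Related work.}
In two classical problems, symmetry does not move the threshold. For
symmetric submodular functions, Feige, Mirrokni, and Vondr\'ak~\cite{fmv}
showed that the ratio \(1/2\) of a random set cannot be improved. For
submodular welfare with \(k\) players, the \(1-(1-1/k)^k\) barrier of
Mirrokni, Schapira, and Vondr\'ak~\cite{msv} holds for identical players,
where a random allocation is optimal~\cite{welfare}. For \(k\)-submodular
functions without symmetry and \(k\ge3\), a random assignment has ratio only
\(1/k\)~\cite{wz}. Aggarwal~\cite{aggarwal} extended the ratio \(k/(2k-1)\),
up to an arbitrarily small error, to non-monotone functions with \(k\ge5\).
The link between separately concave functions and martingales, which guided
our constructions, goes back to Burkholder~\cite{burkholder}.

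\section{Constructions and proofs}
\paragraph{Overview.}
The \(k\) shifts of an optimal complete assignment are all optimal, and
mixing them in equal proportions gives the uniformly random assignment. The
cyclic problem thus reduces to bounding a function at the center of a simplex
when it equals \(1\) at the \(k\) unit vectors. We first make this reduction,
then bound the central value from below and from above, and finally turn
\(\alpha(\Gamma)\) into an oracle threshold.

\paragraph{Kernels.}
Let \(T=\{z\in\R_{\ge0}^k:\sum_iz_i\le1\}\). Denote the unit vectors by
\(\rr_1,\ldots,\rr_k\), and put \(\uu=(1/k,\ldots,1/k)\). We view \(T^k\) as
the set of \(k\times k\) matrices with columns in \(T\). A function on \(T\),
or on a power of \(T\), is \emph{admissible} if it is nonnegative and \(C^1\),
and its first partial derivatives are nonnegative and nonincreasing in every
coordinate. Averaging preserves admissibility, as does composition with a
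linear map with nonnegative coefficients between such domains.
A \emph{symmetric kernel} is an admissible function \(K\) on \(T\) that is
symmetric in its \(k\) arguments and has \(K(\rr_1)=1\).

For a partition of \(V\) into classes \(V_1,\ldots,V_k\) of size \(n/k\), define
\(M(\x)\in T^k\) by
\begin{equation}\label{eq:matrix}
 M(\x)_{ij}=\frac kn\,\bigl|\{e\in V_j:\x_e=i\}\bigr|.
\end{equation}
If \(\Phi\) is admissible on \(T^k\), then \(\Phi(M(\x))\)
satisfies~\eqref{eq:dr}, because each marginal is the integral of one partial
derivative over an interval of length \(k/n\). Permuting the labels of \(\x\)
permutes the rows of \(M(\x)\).

In the other direction, let \(F\) on \(T^V\) be the multilinear extension of
an instance \(f\)~\cite{hwz}. That is, \(F(w)\) is the expected value when
each \(e\) independently takes label \(i\) with probability \(w_{e,i}\) and
otherwise stays unlabeled. Its first partial derivatives are expected
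marginals. Its second partial derivatives are either zero or expected
changes of a marginal, and so are nonpositive by~\eqref{eq:dr}. Hence \(F\) is
an admissible polynomial.

\begin{lemma}\label{lem:reduce}
\textup{(i)} If \(\Phi\) is admissible on \(T^k\), invariant under \(\Gamma\)
acting on rows, and equal to \(1\) at the identity matrix \(I\), then
\(\alpha(\Gamma)\le\max_p\Phi(p\one^\top)\).

\textup{(ii)} Every symmetric kernel satisfies \(\alpha(C_k)\le K(\uu)\).

\textup{(iii)} For every \(C_k\)-invariant instance \(f\), some symmetric
kernel satisfies \(K(\uu)=\bar f(\uu)/\OPT(f)\).
\end{lemma}
\begin{proof}
(i) The instance \(f(\x)=\Phi(M(\x))\) is \(\Gamma\)-invariant and has
\(\OPT(f)\ge1\). Under independent labels from \(p\), the matrix \(M(\x)\) has
mean \(p\one^\top\), and each entry has variance at most \(k/n\). By uniform
continuity, \(\bar f(p)\to\Phi(p\one^\top)\) uniformly in \(p\) as
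\(n\to\infty\).

(ii) Use the cyclic agreement counts of~\cite{ity}: set
\(\Phi(M)=K(d_1,\ldots,d_k)\), where \(d_l=\frac1k\sum_jM_{j+l,j}\).
Shifting the rows permutes the \(d_l\). Moreover \(\Phi(I)=K(\rr_k)=1\), and
\(\Phi(p\one^\top)=K(\uu)\) for every probability vector \(p\). Now apply (i).

(iii) By monotonicity, some optimal assignment is complete. Let
\(\oo^1,\ldots,\oo^k\in T^V\) be the indicator vectors of its \(k\) shifts, and
put
\[
 K(z)=\frac1{k!\,\OPT(f)}\sum_{\pi\in S_k}
 F\Bigl(\sum_{l=1}^kz_{\pi(l)}\oo^l\Bigr).
\]
This function is admissible and symmetric, and \(K(\rr_1)=1\) because every
shift is optimal. Each element takes each label in exactly one shift, so
\(K(\uu)=\bar f(\uu)/\OPT(f)\).
\end{proof}

Parts (ii) and (iii), with the definition of \(\alpha\), give
\begin{equation}\label{eq:uniform}
 \alpha(C_k)=\inf_f\frac{\bar f(\uu)}{\OPT(f)}=\inf_KK(\uu),
\end{equation}
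where \(f\) ranges over \(C_k\)-invariant instances and \(K\) over symmetric
kernels.

\paragraph{The comparison function.}
The next formula comes from a game. Each of \(k\) gamblers starts with
\(1/k\). They place fair bets one at a time and may discard money, but their
total wealth may never exceed \(1\). They win if one of them reaches \(1\).
We let the richest gambler bet, and let the poorest solvent one discard
whenever room is needed. This picture is only motivation; the proofs do not
use it.

Put \(\varphi_1=1\), and for \(j\ge2\) define
\[
 \varphi_j(t)=(1-jt)^{1/j}
 \left(1+\int_0^t(1-j\tau)^{-1/j}\varphi_{j-1}'(\tau)\,d\tau\right),
 \qquad N_j(t)=\frac{\varphi_j(t)}{1-jt}.
\]
By induction, \(\varphi_j\) is analytic in the disc \(|t|<1/j\). In particular
\(\varphi_{j-1}'\) is bounded on \([0,1/j]\), so
\(\varphi_j(t)=O((1-jt)^{1/j})\) as \(t\uparrow1/j\). Thus \(\varphi_j\)
extends continuously by \(\varphi_j(1/j)=0\), and \(N_j\) is integrable on
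\([0,1/j]\). Differentiation gives \(\varphi_j'=\varphi_{j-1}'-N_j\). With
\(A_j(t)=\int_0^tN_j\), we obtain
\begin{equation}\label{eq:phi}
 (1-jt)N_j(t)=\varphi_j(t)=1-\sum_{l=2}^jA_l(t).
\end{equation}

Let \(T^\downarrow=\{z\in T:z_1\ge\cdots\ge z_k\}\) and
\(s_j=z_1+\cdots+z_j\). On \(T^\downarrow\) we have \(z_j\le1/j\), so we may
define
\begin{equation}\label{eq:vk}
 U(z)=z_1+\sum_{j=2}^k\int_0^{z_j}(1-s_{j-1}-t)N_j(t)\,dt,
 \qquad v_k=U(\uu).
\end{equation}

\begin{lemma}\label{lem:compare}
Every symmetric kernel satisfies \(K\ge U\) on \(T^\downarrow\). Moreover,
\[
 v_k=k\int_0^{1/k}(1-kt)N_k(t)\,dt.
\]
\end{lemma}
\begin{proof}
In the interior of \(T^\downarrow\),
\[
 \partial_1U=1-\sum_{l\ge2}A_l(z_l),\qquad
 \partial_jU=(1-s_j)N_j(z_j)-\sum_{l>j}A_l(z_l)\quad(j\ge2).
\]
Since \(0\le1-s_j\le1-jz_j\), the term \((1-s_j)N_j(z_j)\) is at most
\(|\varphi_j(z_j)|\) in absolute value, and it tends to \(0\) as
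\(z_j\to1/j\). Hence \(U\) is \(C^1\) up to the boundary of \(T^\downarrow\).
It has three properties.
\begin{enumerate}
\item[(a)] \(U\) is affine in \(z_1\).
\item[(b)] If \(z_1=\cdots=z_j\), then \(\partial_jU=\partial_1U\),
by~\eqref{eq:phi}.
\item[(c)] If \(j\ge2\) and \(s_j=1\), then \(\partial_jU=0\), since
\(z_l=0\) for all \(l>j\).
\end{enumerate}
At \((t,\ldots,t)\), all \(k\) partial derivatives equal \(\varphi_k(t)\).
Integrating along the diagonal gives the formula for \(v_k\).

Fix \(\eta>0\), and let \(z\) minimize
\[
 W=K-U+\eta(z_2+\cdots+z_k)
\]
over \(T^\downarrow\). Suppose that \(z_2>0\). By (a), \(W\) is concave in
\(z_1\), so we may take \(z_1\) to be an endpoint of its range
\([z_2,\,1-z_2-\cdots-z_k]\). There are two cases.

If \(z_1=z_2\), let \(j\ge2\) be the last index with \(z_j=z_1\). A short step
in the direction \(\rr_1-\rr_j\) stays in \(T^\downarrow\). Symmetry gives
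\(\partial_1K(z)=\partial_jK(z)\), so by (b) the derivative of \(W\) in this
direction is \(-\eta\).

If \(s_k=1\), let \(j\ge2\) be the last index with \(z_j>0\). A short step in
the direction \(-\rr_j\) stays in \(T^\downarrow\). By (c), the derivative of
\(W\) in this direction is \(-\partial_jK(z)-\eta\le-\eta\).

Both cases contradict minimality, so \(z=z_1\rr_1\). Concavity in \(z_1\),
with \(K(0)\ge0\) and \(K(\rr_1)=1\), gives \(W(z)=K(z_1\rr_1)-z_1\ge0\).
Thus \(W\ge0\) on \(T^\downarrow\), and letting \(\eta\to0\) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:estimate}
The number \(v_k\) is at least the left side of~\eqref{eq:main}. Its values
for \(k=2,3\) and its asymptotic lower bound are as stated in
Theorem~\ref{thm:value}.
\end{lemma}
\begin{proof}
Differentiating~\eqref{eq:phi} gives
\begin{equation}\label{eq:ode}
 (1-jt)N_j'=N_j+\sum_{l=2}^j(N_j-N_l),\qquad N_j(0)=1.
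\end{equation}
Take \(j=k\), multiply by \(1-kt\), and integrate over \([0,1/k)\). After
integration by parts the left side is \(2v_k-1\), and the first term on the
right contributes \(v_k/k\). Therefore
\begin{equation}\label{eq:gap}
 v_k=\frac{k}{2k-1}\,(1+J_k),\qquad
 J_k=\sum_{l=2}^k\int_0^{1/k}(1-kt)\bigl(N_k(t)-N_l(t)\bigr)\,dt.
\end{equation}
In particular \(v_2=2/3\). Since \(N_2(t)=(1-2t)^{-1/2}\), the function
\((1-3t)N_2(t)\) is the derivative of \(t\sqrt{1-2t}\). Hence
\(J_3=v_3/3-1/(3\sqrt3)\), and~\eqref{eq:gap} gives \(v_3=(9-\sqrt3)/12\).

For general \(k\), write \(N_j(t)=\sum_{m\ge0}c_{j,m}t^m\) for \(|t|<1/j\).
By~\eqref{eq:ode}, \(c_{j,0}=1\) and
\begin{equation}\label{eq:coeff}
 (m+1)c_{j,m+1}=(jm+1)c_{j,m}+\sum_{l=2}^j(c_{j,m}-c_{l,m}).
\end{equation}
Induction on \(m\) shows that \(c_{j,m}\) is nonnegative and nondecreasing in
\(j\). Also \(c_{j,1}=1\) and \(c_{j,2}=(j+1)/2\). Consequently
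\(N_k(t)-N_l(t)\ge(k-l)t^2/2\) on \([0,1/k)\), and
\[
 J_k\ge\frac{(k-1)(k-2)}4\int_0^{1/k}(1-kt)t^2\,dt
 =\frac{(k-1)(k-2)}{48k^3}.
\]

For the limit, rewrite~\eqref{eq:coeff} as
\(c_{j,m+1}=jc_{j,m}-\frac1{m+1}\sum_{l=2}^jc_{l,m}\). Since
\(j^{-m}\sum_{l\le j}l^{m-1}\to1/m\), induction on \(m\ge1\) shows that
\(c_{j,m}/j^{m-1}\to y_m\) as \(j\to\infty\), where
\[
 y_1=1,\qquad y_{m+1}=\Bigl(1-\frac1{m(m+1)}\Bigr)y_m.
\]
Integrating the nonnegative series term by term gives
\[
 k\Bigl(v_k-\frac12\Bigr)=\sum_{m\ge1}\frac{c_{k,m}/k^{m-1}}{(m+1)(m+2)}.
\]
By Fatou's lemma, the lower limit of this sum is at least
\[
 \sum_{m\ge1}\frac{y_m}{(m+1)(m+2)}
 =\sum_{m\ge1}\left(\frac m{m+2}\,y_{m+1}-\frac{m-1}{m+1}\,y_m\right)
 =\lim_{m\to\infty}y_m,
\]
which is the product in Theorem~\ref{thm:value}.
\end{proof}

\paragraph{The hard kernels.}
For \(x,y\ge0\) with \(x+y\le1\), and for \(z\in T\), define
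\[
 D(x,y)=\int_0^x\!\!\int_0^y\frac{dt\,ds}{\sqrt{1-2\min\{s,t\}}},
 \qquad
 K^*(z)=\sum_iz_i-\sum_{i<j}D(z_i,z_j).
\]
On \(x\ge y\), the function \(\frac32(x+y-D(x,y))\) is the kernel
of~\cite{chen} for two labels and cutoff width zero.

\begin{lemma}\label{lem:pairs}
\(K^*\) is a symmetric kernel, and \(K^*(\uu)\) equals the right side
of~\eqref{eq:cyclic}.
\end{lemma}
\begin{proof}
We have
\[
 D_x(x,y)=\int_0^y\frac{dt}{\sqrt{1-2\min\{x,t\}}}
 =\begin{cases}
 1-\sqrt{1-2y},&y\le x,\\[2pt]
 1-\sqrt{1-2x}+\dfrac{y-x}{\sqrt{1-2x}},&y>x.
 \end{cases}
\]
Because \(y-x\le1-2x\), this function is continuous and at most \(1\).
The integral form shows that it is nondecreasing in \(x\) and \(y\). It is
also superadditive in \(y\), because the integrand is nondecreasing in \(t\).
Thus \(\partial_iK^*=1-\sum_{j\ne i}D_x(z_i,z_j)\) is nonincreasing in every
coordinate, and
\[
 \partial_iK^*(z)\ge1-D_x\Bigl(z_i,\sum_{j\ne i}z_j\Bigr)\ge0.
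\]
Since \(K^*(0)=0\) and \(K^*(\rr_1)=1\), it is a symmetric kernel. Finally,
\(D(t,t)=2t-\frac23\bigl(1-(1-2t)^{3/2}\bigr)\). Substituting this into
\(K^*(\uu)=1-\binom k2D(1/k,1/k)\) gives the stated value, which expands as
\(\frac12+\frac1{3k}+O(k^{-2})\).
\end{proof}

The instances obtained from \(K^*\) in Lemma~\ref{lem:reduce}(ii) need not be
\(S_k\)-invariant, so the full group calls for a second construction.

\begin{lemma}\label{lem:full}
\(\alpha(S_k)\le\frac12+\frac1k\).
\end{lemma}
\begin{proof}
For \(y\in\R_{\ge0}^k\), let
\(h(y)=\max_{v\in T}\bigl(\langle v,y\rangle-\|v\|^2/2\bigr)\ge0\).
The unique maximizer is the Euclidean projection of \(y\) onto \(T\). Hence
\(h\) is \(C^1\), with \(\partial_jh(y)=\max\{y_j-\lambda(y),0\}\), where
\(\lambda(y)\) is the least \(\lambda\ge0\) such that
\(\sum_j\max\{y_j-\lambda,0\}\le1\). Note that \(\lambda(y)\) is nondecreasing
in \(y\).

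For \(M\in T^k\) with rows \(M_i\) and column sums \(a_j\), put
\[
 \Phi(M)=\frac1k\sum_{j}\Bigl(a_j-\frac{a_j^2}2\Bigr)+\frac1k\sum_ih(M_i).
\]
This function is nonnegative and invariant under all row permutations, and
\[
 k\,\partial_{ij}\Phi(M)=1-\sum_{l\ne i}M_{lj}-\min\{M_{ij},\lambda(M_i)\}
\]
is nonnegative and nonincreasing in every entry. So \(\Phi\) is admissible.
From \(h(\rr_i)=1/2\) we get \(\Phi(I)=1\). From \(h(p_i\one)\le p_i\) we get
\(\Phi(p\one^\top)\le1/2+1/k\). Lemma~\ref{lem:reduce}(i) completes the proof.
\end{proof}

A larger group has fewer invariant instances, so
\(\alpha(C_k)\le\alpha(\Gamma)\le\alpha(S_k)\). Theorem~\ref{thm:value} now
follows from~\eqref{eq:uniform} and
Lemmas~\ref{lem:compare}--\ref{lem:full}.

\paragraph{The algorithm.}
We turn to Theorem~\ref{thm:threshold}, and write \(\alpha=\alpha(\Gamma)\).
The assertion about the uniformly random assignment is~\eqref{eq:uniform}.
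For general \(\Gamma\), let \(\mathcal C\) be the set of continuous functions
\(p\mapsto\bar f(p)/\OPT(f)\) on the probability simplex that arise from
\(\Gamma\)-invariant instances. This set is convex, as one sees by taking
weighted sums of instances on disjoint ground sets. It is disjoint from the
open convex set \(\mathcal O\) of continuous functions that are everywhere
below \(\alpha\).

By the Hahn--Banach and Riesz theorems, some nonzero signed measure \(\mu\)
satisfies \(\int g\,d\mu\ge\int\tilde g\,d\mu\) for all \(g\in\mathcal C\) and
\(\tilde g\in\mathcal O\). Subtracting a nonnegative continuous function
preserves \(\mathcal O\), so \(\mu\) is nonnegative. Normalize it to have
mass \(1\). Then \(\int g\,d\mu\ge\alpha\) for all \(g\in\mathcal C\).
The algorithm draws \(p\) from \(\mu\), which depends only on \(\Gamma\), and
labels the elements independently from \(p\).

\paragraph{The hidden functions.}
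Let \(P\) replace every column of a \(k\times k\) matrix by the average of the
columns. It is an orthogonal projection for the Frobenius norm \(\|\cdot\|\).
It has nonnegative coefficients, maps \(T^k\) into itself, and commutes with
row permutations. The next lemma carries the smoothing of~\cite{vondrak} over
to \(T^k\).

\begin{lemma}\label{lem:smooth}
For \(0<\varepsilon<1\), there are \(\delta>0\) and an admissible
\(\Psi:T^k\to[0,2]\), invariant under \(\Gamma\) acting on rows, such that
\(\Psi(I)\ge1\) and
\[
 \Psi(M)=\Psi(PM)\le\alpha+\varepsilon/2
 \qquad\text{whenever }\|M-PM\|\le\delta.
\]
\end{lemma}
\begin{proof}
Choose a \(\Gamma\)-invariant instance \(f\) with \(\OPT(f)=1\) and
\(\max_p\bar f(p)\le\alpha+\varepsilon/4\), and an optimal complete assignment
\(\oo\). Let \(w^l(M)\) give element \(e\) the column of \(M\) with index
\(\oo_e+l\), and put \(\Phi(M)=\frac1k\sum_{l=1}^kF(w^l(M))\).
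This is an admissible polynomial with values in \([0,1]\). It is invariant
under \(\Gamma\) on rows and under cyclic shifts of columns. All shifts of
\(\oo\) are optimal, so \(\Phi(I)=1\). Also \(\Phi(p\one^\top)=\bar f(p)\), so
monotonicity gives \(\Phi(PM)\le\alpha+\varepsilon/4\) on \(T^k\).

Below, implied constants depend only on \(k\), \(f\), and a fixed smooth
function \(\theta:\R\to[0,1]\) that is \(0\) on \((-\infty,-1]\) and \(1\) on
\([0,\infty)\). Put \(r=\|M-PM\|\) and \(E(M)=\Phi(M)-\Phi(PM)\). The matrix
\(\nabla\Phi(PM)\) is fixed by column shifts, hence by \(P\). Therefore
\[
 \nabla E(M)=\nabla\Phi(M)-\nabla\Phi(PM)=O(r),\qquad E(M)=O(r^2),
\]
where the second estimate follows by integrating the first from \(PM\) to
\(M\). For \(0<\eta<1\), let \(\chi(M)=\theta(\eta\ln(r/\eta))\), with
\(\chi=0\) at \(r=0\). Then \(\chi=0\) for
\(r\le\delta:=\eta e^{-1/\eta}\), and \(\chi=1\) for \(r\ge\eta\). Moreover
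\(\nabla\chi=O(\eta/r)\) and \(\nabla^2\chi=O(\eta/r^2)\).

Set \(\Psi_0=(1-\chi)(\Phi\circ P)+\chi\Phi\). Its gradient and Hessian differ
from the corresponding convex combinations for the admissible functions
\(\Phi\circ P\) and \(\Phi\) by
\[
 E\nabla\chi=O(\eta)
 \qquad\text{and}\qquad
 \nabla\chi\nabla E^\top+\nabla E\nabla\chi^\top+E\nabla^2\chi=O(\eta).
\]
So for some \(C\) independent of \(\eta\), the first partial derivatives of
\(\Psi_0\) are at least \(-C\eta\), and the second are at most \(C\eta\).
Let \(a\le k\) be the sum of the entries of \(M\). Then
\[
 \Psi(M)=\Psi_0(M)+C\eta\bigl((k+1)a-a^2/2\bigr)
\]
is admissible. Row permutations preserve \(r\) and \(a\), so \(\Psi\) is
\(\Gamma\)-invariant. The map \(P\) preserves \(a\), so \(\Psi(M)=\Psi(PM)\)
for \(r\le\delta\). At \(I\) we have \(r=\sqrt{k-1}>\eta\), so \(\Psi(I)\ge1\).
Choosing \(\eta\) so that the added term is at most \(\varepsilon/4\) gives
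the remaining bounds.
\end{proof}

\paragraph{Indistinguishability.}
Let \(k\) divide \(n\); other sizes are handled by adding fewer than \(k\)
elements that do not affect the value. Choose the partition
in~\eqref{eq:matrix} uniformly at random, and present the instance
\(\Psi(M(\x))\). It is \(\Gamma\)-invariant, and its optimum is at least \(1\).

For a fixed \(\x\), every entry in row \(i\) of \(PM(\x)\) is the fraction of
\(V\) labeled \(i\). Hence \(g(\x)=\Psi(PM(\x))\le\alpha+\varepsilon/2\) does
not depend on the partition. The entry \(M(\x)_{ij}\) is the same fraction in
a sample of \(n/k\) elements drawn without replacement. Hoeffding's
inequality~\cite{hoeffding} bounds the probability of a deviation above
\(\delta/k\) by \(2e^{-2\delta^2n/k^3}\). A union bound over the entries gives
\[
 \Pr\bigl[\Psi(M(\x))\ne g(\x)\bigr]\le2k^2e^{-2\delta^2n/k^3}.
\]

Consider an algorithm that always makes at most \(Q\) queries, and condition
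on its random choices. When \(g\) supplies the answers, the queries and the
output form a list of at most \(Q+1\) assignments that does not depend on the
partition. If the presented instance agrees with \(g\) on this list, then by
induction on the queries the algorithm produces the same list, and its output
has value at most \(\alpha+\varepsilon/2\). Otherwise the value is at most
\(2\). A guarantee of \(\alpha+\varepsilon\) therefore forces
\[
 \alpha+\varepsilon\le\alpha+\frac\varepsilon2+4k^2(Q+1)e^{-2\delta^2n/k^3},
 \qquad\text{so}\qquad
 Q\ge\frac{\varepsilon}{8k^2}\,e^{2\delta^2n/k^3}-1.
\]
Since \(\delta\) does not depend on \(n\), the proof of
Theorem~\ref{thm:threshold} is complete.

\paragraph{AI assistance.}
The question, proofs, and text of this note were produced by Claude, an AI
system.

\end{document}
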